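\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{^{\mathsf T}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\title{\bf Straight-Line Dynamics Samples Ridge-Separable Log-Concave Densities in $\Ot(n^{5/2})$ Time, with No Condition Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an algorithm for sampling from a density proportional to $\exp(-\sum_{i=1}^n u_i(a_i\T\theta))$, where the links $u_i$ are convex, are accessed through self-concordant barriers, and may be non-smooth or impose hard constraints. From a cold start it reaches total variation error $\eps$ in $\Ot(n^{5/2})$ arithmetic operations. The dependence on $\eps$ and on the conditioning is polylogarithmic. In particular, a polytope with $n$ facets can be sampled within the time bound of Vaidya's algorithm for linear programming. Volumes and marginal likelihoods can be estimated to relative error $\eps$ in $\Ot(n^3/\eps^2)$ operations. The algorithm simulates exactly a lifted process with straight paths, whose collisions cost $\Ot(n)$ operations each and which contracts relative entropy at the accelerated rate.
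\end{abstract}

\section{Introduction}

The cost of log-concave sampling is usually expressed through the dimension $d$ and a condition number $\kappa$. The dependence on $d$ has fallen steadily~\cite{Mou,Picard}, and for fixed $\kappa$ the number of gradient queries is now known to be subpolynomial~\cite{OpenAI}. These guarantees deteriorate polynomially with $\kappa$, and they do not apply to a potential with a kink or a wall. In optimization the same difficulty was overcome long ago for structured problems, by interior-point methods.

We study the structure singled out by Mou, Ma, Wainwright, Bartlett and Jordan~\cite{Mou}, namely \emph{ridge-separable} potentials
\begin{equation}\label{eq:ridge}
U(\theta)=\sum_{i=1}^n u_i(a_i\T\theta),\qquad \theta\in\R^d .
\end{equation}
They observed that the force of such a potential can be integrated exactly along a straight line, and they built a lifted dynamics that requires no other integral. Their bound places no restriction on the vectors $a_i$, but it carries a factor $\kappa^{19/4}$. Coordinate methods reduce this factor to $\kappa$~\cite{ALZ}. We ask whether, for convex links, straight lines can remove it altogether at a cost comparable to that of minimizing $U$.

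The central special case is the uniform distribution on a polytope with $n$ facets. Samplers with no condition number have been built from barrier functions. From a warm start, the Dikin walk takes $O(nd)$ steps~\cite{KN}. Riemannian Hamiltonian Monte Carlo takes $\Ot(nd^{2/3})$ steps~\cite{LV18}, or $\Ot(n^{1/3}d^{4/3})$ with a different barrier~\cite{GKV}. Kook and Vempala~\cite{KV} extend the barrier approach to non-uniform targets, and the most recent polytope sampler that we know of is that of Gu, Shi, Tian and Yang~\cite{Gu}. In all of these methods a step solves a linear system, at cost $O(nd^{\omega-1})$, where $\omega<2.372$ is the exponent of matrix multiplication. For $n\asymp d$, the Hamiltonian bounds amount to about $n^4$ operations. The ball walk has cheaper steps but needs an expensive rounding phase~\cite{MV,JLLV}.

We prove that $\Ot(n^{5/2})$ operations suffice, from a cold start and including all preprocessing. When $n\asymp d$, this is the price of about $n^{0.13}$ dense linear solves. For comparison, the best iteration bound that we know for linear programming is of order $\sqrt d$~\cite{LS}. The total matches Vaidya's running time for linear programming~\cite{Vaidya} and is within a factor $n^{0.13}$ of the bound $n^{\omega}$ of~\cite{CLS,LSZ}. We also estimate volumes and marginal likelihoods in $\Ot(n^3/\eps^2)$ operations; for $n\asymp d$ the volume algorithms of~\cite{LV18,JLLV} have exponent at least $4$.

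The speed comes from a balance between two costs. We follow the Gibbs measures $e^{-pF}$ of a barrier $F$, as in~\cite{LV18}, while the weight $p$ decreases from $1$ to about $1/n$. Halving $p$ takes $\Ot(\sqrt{pn})$ phases. Within a phase the metric is frozen, and the target is strongly log-concave with a constant of order $p$, up to logarithms. A diffusion would need time $1/p$ to mix. Our process needs time $1/\sqrt p$, and a unit of its time costs $\Ot(n^2)$ operations. Hence every halving costs $\Ot(n^{5/2})$.

Several ingredients have precedents. The process is a variant of the local bouncy particle sampler~\cite{PdW,BVD} and a relative of the billiard walk~\cite{GP}. Acceleration under convexity was proved in $L^2$ by Cao, Lu and Wang~\cite{CLW}, and on domains with boundary by Eberle and L\"orler~\cite{EL}. Lu~\cite{Lu} proved it in relative entropy for underdamped Langevin dynamics. We borrow his idea of testing the momentum against the Brenier displacement, together with his bound on the kinetic stress. The repeated constraint in our first stage follows Renegar~\cite{Renegar}, and the lazy matrix updates follow~\cite{Vaidya,CLS,LVtut}. The new elements are a collision rule whose effect is controlled by the barrier parameter alone, a bound on the number of collisions far from equilibrium, and the balance just described.

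Section~\ref{sec:back} sets up the problems and the process. Section~\ref{sec:main} gives the algorithm and the two theorems, which are proved in Section~\ref{sec:proofs}. Section~\ref{sec:disc} discusses limitations. Two technical lemmas are proved in the appendices.

\section{Background and problem formulation}\label{sec:back}

\subsection{Barriers}

Let $\mathcal C$ be an open convex subset of $\R$ or $\R^2$ that contains no line, and let $F$ be a $\vartheta$-self-concordant barrier for it. Write $\|h\|_y^2=h\T\nabla^2F(y)h$, and let $\dist$ be the associated Riemannian distance. We use the following standard properties~\cite{NN}.
\begin{itemize}
\item[(B1)] If $\|h\|_y<1$, then $y+h\in\mathcal C$. Moreover $\nabla^2F(y')\preceq e^{2\dist(y,y')}\nabla^2F(y)$, and $\min(1,\dist(y,y'))$ is within a constant factor of $\min(1,\|y'-y\|_y)$.
\item[(B2)] The function $e^{-F/\vartheta}$ is concave. Equivalently, $|\nabla F(y)\T h|\le\sqrt\vartheta\,\|h\|_y$. Consequently $\nabla F(y)\T(y'-y)<\vartheta$ for $y,y'\in\mathcal C$.
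\item[(B3)] If $y\pm h\in\overline{\mathcal C}$, then $\|h\|_y\le1+3\vartheta$.
\end{itemize}
Throughout, $\vartheta\ge1$ is fixed, and $c,C$ denote positive constants that depend only on $\vartheta$.

\subsection{Two classes of sampling problems}

\begin{assumption}[Separable constraints]\label{ass:K}
The set $K=\{\theta\in\R^d: y_i(\theta)\in\mathcal C_i,\ i\le n\}$ is given by affine maps $y_i(\theta)=A_i\theta+b_i$ into $\R$ or $\R^2$ and by $\vartheta$-self-concordant barriers $F_i$ for the sets $\mathcal C_i$. The value, gradient and Hessian of $F_i$ cost $O(1)$ operations. We know $r\le1\le R$ with $B(0,r)\subset K\subset B(0,R)$.
\end{assumption}

We call the $y_i$ \emph{blocks}. A polytope has $\mathcal C_i=(0,\infty)$ and $F_i=-\log$. Since $K$ is bounded, $d\le2n$.

\begin{assumption}[Ridge-separable potential]\label{ass:U}
In~\eqref{eq:ridge}, each $u_i:\R\to\R\cup\{+\infty\}$ is convex. It is either affine, or the interior of its epigraph has a barrier as above. On $B(0,r)$ we have $U\le\inf U+1$ and $|u_i(a_i\T\theta)|\le R$, and $\{U\le\inf U+2\}\subset B(0,R)$.
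\end{assumption}

Thus the origin is an approximate minimizer, as in~\cite{Mou}. Such a point can be found by the method of~\cite{LSZ}. Explicit barriers exist for links with a bounded number of linear pieces, for $y^2$, namely $-\log(t-y^2)$, and for $e^y$, namely $-\log(\log t-y)-\log t$. Logistic and probit likelihoods reduce to these with one extra variable per observation, because
\[
\frac1{1+e^y}=\int_\R e^{x-e^x-e^{x+y}}\,dx,\qquad \Phi(y)\propto\int_{x<y}e^{-x^2/2}\,dx ,
\]
where $\Phi$ is the normal distribution function.

We count operations on real numbers. Elementary functions, $\Phi$, and draws from explicit univariate log-concave laws have unit cost. We use a matrix multiplication algorithm of exponent at most $5/2$. For $\eps\in(0,1/2)$ put $\ell=\log(2nR/(r\eps))$. The notation $\Ot$ hides powers of $\ell$.

We need the following facts about log-concave laws.
\begin{itemize}
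\item[(L1)] If $\nu$ is $m$-strongly log-concave, then $W_2^2(\rho,\nu)\le2\KL(\rho\|\nu)/m$~\cite{Villani}.
\item[(L2)] Under a density proportional to $e^{-\Psi}$ with $\nabla^2\Psi\succ0$, we have $\Var g\le\E[\nabla g\T(\nabla^2\Psi)^{-1}\nabla g]$. Marginals of log-concave functions are log-concave~\cite{BL}.
\item[(L3)] Under a log-concave density proportional to $e^{-U}$, we have $\E U\le\inf U+d$, $\Var U\le d$, and $\Pr(|U-\E U|>t\sqrt d)\le Ce^{-ct}$~\cite{BM,FMW}.
\item[(L4)] A nonnegative log-concave variable has standard deviation at most its mean. A norm of a log-concave vector exceeds $t$ times its mean with probability at most $Ce^{-ct}$. If a univariate log-concave density has standard deviation $s$, then beyond distance $Cs$ from the mean its logarithm decreases at rate at least $c/s$~\cite{LV07}.
\end{itemize}

\subsection{A lifted process with straight paths}\label{sec:process}

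Consider a target $\nu\propto e^{-\Psi}$ on a bounded domain $D$, where $\Psi(\theta)=\sum_{k=1}^Np_kF_k(y_k)$. Each \emph{factor} $k$ has a barrier $F_k$ for a set $\mathcal C_k$ and an argument $y_k=B_k\theta+b_k$, and $D$ is the set on which all factors are finite.

\begin{assumption}\label{ass:dyn}
We have $0<p_k\le1$, $\sum_kB_k\T B_k\preceq I$, and $\nabla^2\Psi\succeq mI$ on $D$ for some $m\in(0,1]$. There is a point $\theta_0$ such that, for each $k$, the closed ball of radius $1/2$ around $y_k(\theta_0)$ lies in $\mathcal C_k$.
\end{assumption}

At a position $\theta$ and a velocity $v\in\R^d$, define
\[
f_k=p_k\|\nabla F_k(y_k)\|,\qquad e_k=\frac{B_k\T\nabla F_k(y_k)}{\|\nabla F_k(y_k)\|},\qquad \sigma_k=\sqrt{2-\|e_k\|^2},\qquad s_k=e_k\T v,
\]
with $e_k=0$ if $f_k=0$. Then $\nabla\Psi=\sum_kf_ke_k$ and $\sum_ke_ke_k\T\preceq I$. Let $\varphi$ be the standard normal density. The process $Z_t=(\theta_t,v_t)$ moves by $\dot\theta=v$ between collisions. Factor $k$ collides with a mark $\zeta\in\R$ according to the rule
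\begin{equation}\label{eq:rule}
v\;\mapsto\;v-z_ke_k\quad\text{at rate}\quad f_k\,(z_k)_+\,\varphi(\zeta)\,d\zeta,\qquad\text{where } z_k=s_k+\sigma_k\zeta .
\end{equation}
This reflects the pair $(v,\zeta)$ in the hyperplane orthogonal to $(e_k,\sigma_k)$. One can think of $\zeta$ as the velocity of a wall that has finite mass and is kept at unit temperature. A plain reflection would renormalize $e_k$ to unit length, and the inequality $\sum_ke_ke_k\T\preceq I$, on which our analysis rests, would be lost.

\begin{lemma}\label{lem:inv}
Under Assumption~\ref{ass:dyn}, the process started from $\nu\otimes\mathcal N(0,I)$ stays in $D$, does not explode, and is stationary. Moreover $\E_\nu\sum_kf_k<\infty$.
\end{lemma}

The proof is in Appendix~\ref{app:inv}. A \emph{round} draws $v\sim\mathcal N(0,I)$ and an independent exponential time $T$ of rate $\sqrt m$, runs the process for time $T$, and keeps the position.

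\section{Main results}\label{sec:main}

\subsection{The algorithm}\label{sec:alg}

Let $F(\theta)=\sum_iF_i(y_i(\theta))$ and $M=\lceil\vartheta n\rceil+3d+1$. We add a scalar variable $t$, write $x=(\theta,t)$, and define
\begin{gather*}
Q_\tau=\{x:\theta\in K,\ \|\theta\|_\infty<t<\tau\},\\
F_\tau(x)=F(\theta)-\sum_{j=1}^d\log(t^2-\theta_j^2)-M\log(\tau-t).
\end{gather*}
We regard $F_\tau$ as a sum of $n+2d+M=O(n)$ blocks, in which the constraint $t<\tau$ is repeated $M$ times. Let $\nu_{\tau,p}\propto e^{-pF_\tau}$, with normalizing constant $\mathcal Z(\tau,p)$. Put $\eta=(\eps/(n\ell))^{C}$, $\tau_0=r\eta/n^2$ and $\tau_1\asymp R/\eta$, with $\tau_1/\tau_0$ a power of two. Let $p_*\asymp1/(n\ell)$ be a sufficiently small power of two.

\medskip\noindent\textbf{Algorithm 1.}
\begin{enumerate}
\item Start at $(\tau,p)=(\tau_0,1)$, where the mean of $\nu_{\tau,p}$ is known to high accuracy.
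\item Proceed in \emph{epochs}. The first epochs double $\tau$ until it reaches $\tau_1$, and the remaining ones halve $p$ until it reaches $p_*$. Divide each epoch into $J=\lceil C\sqrt{pn\ell}\,\rceil$ equal \emph{phases}.
\item In each phase, draw $\Ot(1)$ independent samples of $\nu_{\tau,p}$. Each sample is obtained by $O(\ell)$ rounds, in a metric close to the Hessian of the barrier at the previous estimate of the mean (Section~\ref{sec:known}). Average the samples to get the new estimate, and update the metric lazily (Section~\ref{sec:thm1}).
\item Put $x_c=(0,\tau_1/2)$. Draw $x$ from $\nu_{\tau_1,p_*}$ and accept it with probability
\[
\alpha(x)=\min\big\{1,\exp\big(p_*(F_{\tau_1}(x)-F_{\tau_1}(x_c))-1\big)\big\}.
\]
Repeat until a point is accepted, and return its component $\theta$.
\end{enumerate}

\subsection{Guarantees for separable constraints}

\begin{theorem}\label{thm:K}
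Under Assumption~\ref{ass:K}, Algorithm 1 returns a point whose law is within total variation distance $\eps$ of the uniform law on $K$, using $\Ot(n^{5/2})$ operations in expectation. With $\Ot(n^3/\eps^2)$ operations, it can also estimate $\vol K$ within a factor $1\pm\eps$ with probability at least $2/3$.
\end{theorem}

No warm start and no rounding of $K$ are assumed. The ratio $R/r$ enters only through its logarithm.

\subsection{Guarantees for ridge-separable potentials}

\begin{theorem}\label{thm:U}
Under Assumption~\ref{ass:U}, one can sample within total variation distance $\eps$ of $\pi\propto e^{-U}$ using $\Ot(n^{5/2})$ operations in expectation. One can estimate $\int e^{-U}$ within a factor $1\pm\eps$, with probability at least $2/3$, using $\Ot(n^3/\eps^2)$ operations.
\end{theorem}

The theorem covers logistic, probit, Poisson, quantile and linear regression with any design matrix. The prior may be Gaussian or Laplace, or uniform on a polytope, and its terms are counted in $n$.

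\section{Proofs}\label{sec:proofs}

Sections~\ref{sec:entropy} and~\ref{sec:count} analyze one round. Section~\ref{sec:known} turns this analysis into a sampler for a single phase. The last two subsections prove the theorems.

\subsection{Exponential convergence in relative entropy}\label{sec:entropy}

Suppose that a round starts from a law $\rho$ with bounded density relative to $\nu$, and let $\rho'$ be the law of $\theta_T$. By Lemma~\ref{lem:inv}, the law of $Z_t$ has bounded density relative to $\nu\otimes\mathcal N(0,I)$ at all times. The same is then true of $\rho'$ relative to $\nu$.

\begin{proposition}\label{prop:entropy}
Under Assumption~\ref{ass:dyn}, we have $\KL(\rho'\|\nu)\le(1-c)\KL(\rho\|\nu)$.
\end{proposition}

\begin{proof}
Let $h(\theta)$ be the relative entropy, with respect to $\mathcal N(0,I)$, of the law of $v_T$ given $\theta_T=\theta$. Put $\bar h=\E_{\rho'}h$. Data processing and the chain rule give
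\begin{equation}\label{eq:dp}
\KL(\rho'\|\nu)+\bar h\le\KL(\rho\|\nu).
\end{equation}
It therefore suffices to prove that $\KL(\rho'\|\nu)\le C\bar h$.

\emph{An identity.} Let $w$ be a $C^1$ vector field on $\overline D$, and let $Y_k=\int(z_k)_+^2\varphi(\zeta)\,d\zeta$. The generator $\mathcal L$ of the process satisfies
\begin{equation}\label{eq:gen}
\mathcal L(v\T w)=v\T(\nabla w)v-\sum_kf_k\,(e_k\T w)\,Y_k .
\end{equation}
Every term is absolutely integrable by Lemma~\ref{lem:inv}, so Dynkin's formula applies to $g=v\T w$. Since $T$ is exponential, the formula reads
\begin{equation}\label{eq:res}
\E\,\mathcal Lg(Z_T)=\sqrt m\,\big(\E g(Z_T)-\E g(Z_0)\big).
\end{equation}
Here $\E g(Z_0)=0$. By (L1), conditionally on $\theta_T=\theta$ we can couple $v=v_T$ with a standard normal vector $\xi$ so that $\E\|v-\xi\|^2\le2h(\theta)$. In particular the conditional mean of $v$ has squared norm at most $2h(\theta)$. Thus
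\begin{equation}\label{eq:upper}
\E\,\mathcal L(v\T w)(Z_T)\le\sqrt{2m\bar h}\;\|w\|_{L^2(\rho')} .
\end{equation}

\emph{A pointwise lower bound.} Suppose that $S=\mathrm{id}+w$ maps $D$ into $D$ and has a symmetric positive definite Jacobian. We claim that
\begin{equation}\label{eq:lower}
\E[\mathcal L(v\T w)\mid\theta]\ge\log\det\nabla S+\Psi(\theta)-\Psi(S\theta)-Ch(\theta).
\end{equation}
Let $\Sigma=\E[vv\T\mid\theta]$. A Gaussian maximizes entropy for given second moments, so $\tr\Sigma-d-\log\det\Sigma\le2h$. Together with $\tr(\nabla S\,\Sigma)\ge d+\log\det(\nabla S\,\Sigma)$, this bounds the first term of~\eqref{eq:gen}:
\[
\tr(\nabla w\,\Sigma)\ge\log\det\nabla S-2h .
\]

For the collision terms, put $q_k=\E[Y_k\mid\theta]$ and $\delta_k^2=\E[(e_k\T(v-\xi))^2\mid\theta]$. Then $\sum_k\delta_k^2\le2h$. The variable $e_k\T\xi+\sigma_k\zeta$ is $\mathcal N(0,2)$, so its positive part has second moment $1$. The triangle inequality in $L^2$ gives $|\sqrt{q_k}-1|\le\delta_k$.

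We also have $\log Y_k\ge-C(1+s_k^2)$, because $\sigma_k\ge1$. Jensen's inequality then gives $-\log q_k\le C(1+\delta_k)^2$. Treating the cases $\delta_k\le1/2$ and $\delta_k>1/2$ separately, we obtain
\[
q_k-1-\log q_k\le C\delta_k^2 .
\]
Let $\beta_k=-\nabla F_k(y_k)\T B_kw/\vartheta$. By (B2), we have $\beta_k>-1$ and
\[
F_k(y_k)-F_k(y_k+B_kw)\le\vartheta\log(1+\beta_k).
\]
The inequality $u\ge1+\log u$, applied at $u=(1+\beta_k)q_k$, now yields
\begin{align*}
-f_k(e_k\T w)q_k=p_k\vartheta\beta_kq_k&\ge p_k\vartheta\big[\log(1+\beta_k)-(q_k-1-\log q_k)\big]\\
&\ge p_k\big[F_k(y_k)-F_k(y_k+B_kw)\big]-C\delta_k^2 .
\end{align*}
Summing over $k$ proves~\eqref{eq:lower}.

\emph{The choice of $w$.} Let $\mathcal T$ be the Brenier map from $\rho'$ to $\nu$. It is the gradient of a convex function on $\R^d$ and takes values in $\overline D$. With $\nabla\mathcal T$ denoting the Alexandrov derivative, the Monge--Amp\`ere equation~\cite{Villani} states that
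\[
\log\det\nabla\mathcal T+\Psi(\theta)-\Psi(\mathcal T\theta)=\log\frac{d\rho'}{d\nu}(\theta)\qquad\rho'\text{-a.e.}
\]
Let $\mathcal T_j$ be a sequence of mollifications of $\mathcal T$. They take values in $\overline D$ and have symmetric positive semidefinite Jacobians. Moreover $(\mathcal T_j,\nabla\mathcal T_j)\to(\mathcal T,\nabla\mathcal T)$ almost everywhere.

Apply~\eqref{eq:upper} and~\eqref{eq:lower} with $S=(\mathrm{id}+\mathcal T_j)/2$. We have $\log\det\nabla S\ge-d\log2$, and (B2) gives $\Psi(\theta)-\Psi(S\theta)\ge-\vartheta N\log2$. So Fatou's lemma applies as $j\to\infty$. By concavity of $\log\det$ and convexity of $\Psi$, the limit of the first three terms on the right of~\eqref{eq:lower} is at least $\frac12\log(d\rho'/d\nu)$. Also $\|w\|_{L^2(\rho')}\to\frac12W_2(\rho',\nu)$. Using (L1), we conclude that
\[
\tfrac12\KL(\rho'\|\nu)\le C\bar h+\sqrt{\bar h\,\KL(\rho'\|\nu)} .
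\]
Hence $\KL(\rho'\|\nu)\le C\bar h$.
\end{proof}

\subsection{The number of collisions}\label{sec:count}

The collision rate of factor $k$ is at most $f_k(1+|s_k|)$. So the expected number of collisions in a round is at most $\E\mathcal I$, where
\[
\mathcal I=\int_0^T\sum_kf_k(1+|s_k|)\,dt .
\]

\begin{proposition}\label{prop:count}
Under Assumption~\ref{ass:dyn}, with $\mathcal K=\KL(\rho\|\nu)$,
\[
\E\mathcal I\le C\Big(\frac{N+\mathcal K}{\sqrt m}+\diam(D)\sqrt{\mathcal K}\Big).
\]
\end{proposition}

\begin{proof}
Apply the last inequality of (B2) at the point $y_k(\theta_0)+\nabla F_k/(2\|\nabla F_k\|)$. This gives
\begin{equation}\label{eq:virial}
f_k\,e_k\T(\theta-\theta_0)\ge f_k/2-\vartheta .
\end{equation}
Take $g=v\T(\theta_0-\theta)-c_0\Psi(\theta)$. By~\eqref{eq:gen} and~\eqref{eq:virial},
\[
\mathcal Lg\ge\sum_kf_k\big(Y_k/2-c_0s_k\big)-\|v\|^2-\vartheta\sum_kY_k .
\]
We have $Y_k\ge\max(s_k^2,1/2)$ when $s_k\ge0$, and $Y_k\ge c$ when $-1\le s_k\le0$. Hence, for a small constant $c_0>0$, we have $Y_k/2-c_0s_k\ge c(1+|s_k|)$ for all values of $s_k$. Moreover $\sum_kY_k\le2N+\|v\|^2$. The coupling of the previous proof and~\eqref{eq:dp} give $\E\|v_T\|^2\le2d+4\mathcal K$, and $d\le2N$.

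Identity~\eqref{eq:res} holds for this $g$ as well, and
\[
\E g(Z_T)-\E g(Z_0)\le\sqrt{2\mathcal K}\,\diam(D)+c_0(\E_\rho\Psi-\min\Psi).
\]
Dilating about the minimizer shows that $\E_\nu e^{(\Psi-\min\Psi)/2}\le2^d$. The variational formula for entropy then gives $\E_\rho\Psi-\min\Psi\le2\mathcal K+2d$. Finally, $\E\mathcal I$ equals $m^{-1/2}$ times the mean of its integrand at time $T$. Combining these bounds proves the claim.
\end{proof}

\subsection{Sampling with a known metric}\label{sec:known}

We use four consequences of (B1)--(B3). They are proved in Appendix~\ref{app:bar}.

\begin{lemma}\label{lem:bar}
Let $F$ be a barrier for $\mathcal C$, let $y,y_0\in\mathcal C$, and let $L\ge1$.
\begin{itemize}
\item[(a)] If $\|y-y_0\|_{y_0}\le L$, then $\nabla^2F(y)\succeq cL^{-2}\nabla^2F(y_0)$.
\item[(b)] If $\|y-y_0\|\le L$ and $B(y_0,1/2)\subset\mathcal C$, then $\|\nabla^2F(y)\|^{1/2}\le CL(1+\|\nabla F(y)\|)$.
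\item[(c)] Along any straight segment in $\mathcal C$, we have $\int\|\dot y\|_y\,dt\le C(1+\int|\nabla F(y)\T\dot y|\,dt)$.
\item[(d)] A log-concave vector $y$ in $\mathcal C$ with mean $\bar y$ satisfies $\Pr(\|y-\bar y\|_{\bar y}>t)\le Ce^{-ct}$.
\end{itemize}
\end{lemma}

Let $\nu\propto\exp(-p\sum_iF_i(y_i))$ have $O(n)$ blocks and bounded support, where $p_*\le p\le1$. Let $\bar y_i$ be the mean of $y_i$, and let $A$ be the matrix obtained by stacking the $A_i$. A point $\theta_0$ and matrices $G_i$ are \emph{valid} for $\nu$ if, for all $i$,
\[
\dist(y_i(\theta_0),\bar y_i)\le1,\qquad \tfrac12\nabla^2F_i(y_i(\theta_0))\preceq G_i\preceq2\nabla^2F_i(y_i(\theta_0)).
\]
Put $H=3\sum_iA_i\T G_iA_i$.

\begin{proposition}\label{prop:phase}
Given valid $\theta_0$ and $G_i$, and the matrices $H^{-1}A\T$ and $AH^{-1}A\T$, we can sample within total variation distance $O(n\eta)$ of $\nu$ in $\Ot(n^2/\sqrt p)$ expected operations.
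\end{proposition}

\begin{proof}
\emph{Truncation.} Use the coordinates $H^{1/2}\theta$ and $G_i^{1/2}y_i$, and put $L=C\ell$. For every coordinate $u$ of every vector $G_i^{1/2}(y_i-y_i(\theta_0))$, add the two factors $-\log(L-u)$ and $-\log(L+u)$, each with weight $\eta$. By Lemma~\ref{lem:bar}(d), all the $|u|$ are at most $L/2$ except with $\nu$-probability $\eta$. After normalization, the new factors multiply the density by at most $1$ everywhere, and by $1-O(n\eta)$ on this event. So they change the target by $O(n\eta)$ in total variation.

The new target satisfies Assumption~\ref{ass:dyn} with $N=O(n)$. Indeed $\sum_kB_k\T B_k=I$ by the choice of $H$, and the balls exist by (B1). Lemma~\ref{lem:bar}(a) allows us to take $m=cp/L^2$. Also $\diam(D)\le CL\sqrt n$.

\emph{Mixing.} Start from the uniform law on $B(\theta_0,1/4)$. Let $\theta$ lie in this ball and $\theta'$ in $D$. Then $y_k(\theta)$ is a convex combination of $y_k(\theta')$, with weight at least $c/L$, and another point of $\mathcal C_k$. By (B2), $\Psi(\theta)-\Psi(\theta')\le Cn\log(CL)$. Comparing volumes, the initial density relative to the target is at most $e^{Cn\ell}$.

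By Proposition~\ref{prop:entropy} and Pinsker's inequality, $O(\ell)$ rounds reach total variation error $\eta$. By Proposition~\ref{prop:count}, each round has $\E\mathcal I=\Ot(n/\sqrt p)$.

\emph{Linear algebra.} We store $\theta$, $v$, $A\theta$ and $Av$ in the original coordinates. Let $G$ be the block-diagonal matrix of the $G_i$, and let $\xi$ be standard normal. Then $\sqrt3\,H^{-1}A\T G^{1/2}\xi$ has covariance $H^{-1}$. So a fresh velocity, or an initial point, costs $O(n^2)$ operations. The number $\sigma_k$ is read from a diagonal block of $AH^{-1}A\T$. A collision adds to $v$ and $Av$ a combination of at most two columns of the stored matrices, which costs $O(n)$.

\emph{Collision times.} Consider a factor $-\log y_k$ along a straight path. Its rate is a constant divided by an affine function of time, so its next collision time has a closed form. This covers the added factors, and all factors if $K$ is a polytope.

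For the other factors, which have weight $p$, we use thinning. Cut the path of $y_k$ into pieces such that a piece starting at $y$ has length $1/2$ in the norm $\|\cdot\|_y$. By (B1) and (B2), the rate on that piece is at most
\[
Cp\big(\|\dot y\|_y+\|\nabla^2F_k(y)\|^{1/2}\big).
\]
Propose collisions at this rate, and accept each with the ratio of the true rate to the bound. Endpoints and proposals of all factors are processed in order of time through a priority queue, which is rebuilt after every collision.

By Lemma~\ref{lem:bar}(c), each straight segment of the trajectory has at most $C(1+p^{-1}\int f_k|s_k|\,dt)$ pieces for factor $k$. By Lemma~\ref{lem:bar}(b), the expected number of proposals is bounded by a constant times the number of pieces plus $CL\int(1+f_k)\,dt$. A round therefore costs
\[
\Ot\big(n^2+n\,\E\mathcal I+p^{-1}\E\mathcal I+n\,\E T\big)=\Ot(n^2/\sqrt p)
\]
operations in expectation, where we used $1/p=O(n\ell)$.
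\end{proof}

\subsection{Proof of Theorem~\ref{thm:K}}\label{sec:thm1}

Let $\lambda$ be the parameter that moves in an epoch, either $\tau$ or $p$, and let $\Delta\lambda$ be its change in one phase. Let $\mathcal S=-\partial_\lambda(pF_\tau)$ be the score, so that $\partial_\lambda\log\mathcal Z=\E\mathcal S$.

\paragraph{The score.} We claim that, with $c$ as small as we wish,
\begin{equation}\label{eq:score}
(\Delta\lambda)^2\big(\Var\mathcal S+|\partial_\lambda\E\mathcal S|\big)\le c .
\end{equation}
If $\lambda=p$, then $\mathcal S=-F_\tau$ and $\partial_\lambda\E\mathcal S=\Var\mathcal S$. By (L2) and (B2), $\Var\mathcal S\le Cn/p$. Since $|\Delta\lambda|\le p/J$, the claim follows.

If $\lambda=\tau$, then $p=1$ and $\mathcal S=M/(\tau-t)$. Rescale $x$ by $\tau$ in the integral that defines $\mathcal Z$. By (B2), $\tau^{-\vartheta n}e^{-F(\tau\theta)}$ is nonincreasing in $\tau$. Hence so is $\tau^{-2M}\mathcal Z$, which means that $\E\mathcal S\le2M/\tau$.

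The function $\mathcal Z$ is log-concave in $\tau$ by (L2). The inequality $\mathcal Z\mathcal Z''\le(\mathcal Z')^2$ reads $(1-1/M)\E\mathcal S^2\le(\E\mathcal S)^2$. Therefore
\begin{equation}\label{eq:prek}
\Var\mathcal S\le\frac{(\E\mathcal S)^2}{M-1},\qquad|\partial_\tau\E\mathcal S|=\frac{\E\mathcal S^2}{M}-\Var\mathcal S\le\frac{(\E\mathcal S)^2}{M-1}.
\end{equation}
Both are $O(n/\tau^2)$, and $\Delta\lambda\le\tau/J$. This proves~\eqref{eq:score}. Jensen's inequality also gives $\E(\tau-t)\ge\tau/2$.

\paragraph{Motion of the mean.} Let $\bar x$ be the mean of $\nu_{\tau,p}$. Then $\partial_\lambda\bar x=\Cov(x,\mathcal S)$. By Lemma~\ref{lem:bar}(d) and the Cauchy--Schwarz inequality, this moves each $\bar y_i$ at speed at most $C\sqrt{\Var\mathcal S}$ in its local norm.

Next, Lemma~\ref{lem:bar}(a) gives
\[
\nabla^2F_\tau(x)^{-1}\preceq C\max_i\big(1+\|y_i-\bar y_i\|_{\bar y_i}\big)^2\,\nabla^2F_\tau(\bar x)^{-1}.
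\]
With (L2) and Lemma~\ref{lem:bar}(d), it follows that $\Cov(x)\preceq C\ell^2p^{-1}\nabla^2F_\tau(\bar x)^{-1}$. So the squared speeds of the blocks sum to at most $C\ell^2p^{-1}\Var\mathcal S$.

When $\tau$ moves, each of the $M$ repeated blocks has an additional speed of at most $2/\tau$, due to its offset. Let $D_i$ be the length of the path of $\bar y_i$ during one phase. In view of~\eqref{eq:score}, we have shown that
\begin{equation}\label{eq:motion}
\max_iD_i\le\frac1{100},\qquad\sum_iD_i^2\le\frac{C\ell^2}p .
\end{equation}

\paragraph{Maintaining the metric.} Put $\delta=c/\ell$. In each phase we average $C\ell^2/\delta^2$ samples, drawn independently by Proposition~\ref{prop:phase}. Suppose that the data of that phase are valid. By Lemma~\ref{lem:bar}(d) and Bernstein's inequality, all blocks of the average are then within distance $c\delta$ of their means, except with probability $\Ot(n\eta)$.

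For the first estimate, note that $F$ varies by $O(\eta)$ on $Q_{\tau_0}$, by (B2). So, up to a factor $1+O(\eta)$, the law $\nu_{\tau_0,1}$ has density proportional to $(\tau_0-t)^M\prod_j(t^2-\theta_j^2)$. Under this density $\theta$ is centered and $t/\tau_0$ is $\mathrm{Beta}(3d+1,M+1)$.

Number the estimates within an epoch by $k=0,\dots,J$, and call their blocks $y_i^k$. At $k=0$, set $G_i=\nabla^2F_i(y_i^0)$ and compute $H^{-1}A\T$ and $AH^{-1}A\T$ from scratch, in $O(n^{5/2})$ operations. After phase $k$, reset $G_i$ to $\nabla^2F_i(y_i^k)$ if
\[
\|y_i^k-y_i^{k-2^j}\|_{y_i^k}>\delta\quad\text{for some $j$ such that $2^j$ divides $k$.}
\]
The time since the last reset splits into $O(\log J)$ dyadic intervals, none of which triggered this rule. Hence $y_i^k$ is within distance $O(\delta\log J)\le1/100$ of the point at which $G_i$ was computed. By (B1) and~\eqref{eq:motion}, the estimate and the $G_i$ are valid throughout the next phase.

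If block $i$ triggers the rule at level $j$, then $\bar y_i$ has moved by at least $c\delta$ over $2^j$ phases. By~\eqref{eq:motion} and Minkowski's inequality, this happens for only $\Ot(4^j/p)$ blocks at a time. Resetting $b$ blocks changes $H$ by a matrix of rank at most $2b$. By the Woodbury formula and blocked multiplication, the two stored matrices can be updated in $O((n/b)^2b^{5/2})=O(n^2\sqrt b)$ operations.

There are at most $J/2^j$ phases in which $2^j$ is the largest power of two dividing $k$. So the updates of an epoch cost
\[
\sum_j\frac J{2^j}\,\Ot\Big(\frac{n^22^j}{\sqrt p}\Big)=\Ot\Big(\frac{Jn^2}{\sqrt p}\Big)=\Ot(n^{5/2}).
\]
By Proposition~\ref{prop:phase}, the samples of an epoch also cost $\Ot(Jn^2/\sqrt p)$. There are $O(\ell)$ epochs.

\paragraph{The last step.} Write $Q=Q_{\tau_1}$. It contains $B(x_c,r/2)$ and has diameter $O(\tau_1)$. By (B2), we have $F_{\tau_1}\ge F_{\tau_1}(x_c)-Cn\ell$ on all of $Q$. We also have $F_{\tau_1}\le F_{\tau_1}(x_c)+Cn\ell$ on the $(1-\eta)$-dilate of $Q$ about $x_c$. This dilate has a fraction $1-O(n\eta)$ of the volume.

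Choose $p_*$ with $Cn\ell p_*\le1$. Then $\alpha\ge e^{-2}$ everywhere. The function $\alpha e^{-p_*F_{\tau_1}}$ is constant on the dilate and no larger elsewhere. So an accepted point is within $O(n\eta)$ of uniform on $Q$. The $\theta$-marginal of the uniform law on $Q$ is proportional to $\tau_1-\|\theta\|_\infty$ on $K$, and is within $O(\eta)$ of uniform.

All the errors, and the probability that some estimate is inaccurate, add up to $\mathrm{poly}(n,\ell)\,\eta\le\eps^2/10$. We abort if the cost exceeds $10/\eps$ times the bound just proved. This changes the output law by at most $\eps/2$, and it makes the inaccurate runs negligible for the expected cost. The sampling claim follows.

\paragraph{Volume.} Up to a factor $1+O(\eta)$,
\[
\mathcal Z(\tau_0,1)=e^{-F(0)}(4/3)^d\,\tau_0^{3d+M+1}\,\mathrm B(3d+1,M+1),
\]
where $\mathrm B$ is the beta function. In each phase, draw $\lambda$ uniformly from the interval of that phase, and draw $x$ from the corresponding law. The variable $\mathcal S\,\Delta\lambda$ is an unbiased estimate of the increment of $\log\mathcal Z$. By~\eqref{eq:score} its variance is at most $1$.

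There are $\Ot(\sqrt n)$ phases in all. So $\Ot(\sqrt n/\eps^2)$ draws per phase determine $\log\mathcal Z(\tau_1,p_*)$ within $\eps/10$, with probability at least $0.9$. The approximate draws can be coupled with exact ones by the choice of $\eta$. The cost is $\Ot(\sqrt n/\eps^2)$ times that of sampling. Finally,
\[
\mathcal Z(\tau_1,p_*)\,\E\alpha=(1+O(n\eta))\,e^{-p_*F_{\tau_1}(x_c)-1}\,\tau_1\vol K,
\]
and $\E\alpha\ge e^{-2}$ can be estimated from $O(\eps^{-2})$ draws. \qed

\subsection{Proof of Theorem~\ref{thm:U}}

Pad the sum~\eqref{eq:ridge} with zero links until it has $M=\lceil Cn\ell^2\rceil$ terms. For $\tau\in[U(0)+M/2,\,U(0)+2M]$, define
\[
K_\tau=\Big\{(\theta,t)\in\R^{d+M}:\ t_i>u_i(a_i\T\theta)\text{ for all }i,\ \ \sum_it_i<\tau\Big\}.
\]
An affine link gives a half-line block, and any other link gives a planar block.

We check the radii. By convexity and Assumption~\ref{ass:U}, $K_\tau$ forces $\|\theta\|\le2MR$. On this ball each $u_i$ is bounded below by $-\mathrm{poly}(MR/r)$, and on $B(0,r/2)$ each $u_i(a_i\T\theta)$ is $O(R/r)$-Lipschitz in $\theta$. Hence $K_\tau$ has diameter $\mathrm{poly}(MR/r)$. It contains a ball of inverse polynomial radius around the point $\theta=0$, $t_i=u_i(0)+1/4$. So Theorem~\ref{thm:K} applies.

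The $\theta$-marginal of the uniform law on $K_\tau$ is $\rho_\tau\propto(\tau-U)_+^M$. Its normalizing constant is $\mathcal G(\tau)=M!\vol K_\tau$.

\paragraph{Choosing $\tau$.} Let $\theta\sim\pi$, and let $\Gamma$ be an independent $\mathrm{Gamma}(M+1)$ variable. The density of $U(\theta)+\Gamma$ is proportional to $e^{-\tau}\mathcal G(\tau)$, which is log-concave by (L2). By (L3), its standard deviation is of order $\sqrt M$, and its mean $\bar\tau=\E_\pi U+M+1$ lies in our interval. By (L4),
\[
(\log\mathcal G)'\ge1+\frac c{\sqrt M}\quad\text{for }\tau\le\bar\tau-C\sqrt M,\qquad(\log\mathcal G)'\le1-\frac c{\sqrt M}\quad\text{for }\tau\ge\bar\tau+C\sqrt M .
\]
Now $(\log\mathcal G)'(\tau)$ is the mean of $M/(\tau-U)$ under $\rho_\tau$. As in~\eqref{eq:prek}, this variable has relative variance at most $1/(M-1)$. So the median-of-means estimator with $O(\ell)$ samples has relative error at most $c/(2\sqrt M)$, except with probability $\eta$. Bisection then finds $\tau$ with $|\tau-\bar\tau|\le C\sqrt M$.

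\paragraph{Rejection.} Put $u=\tau-M$ and $\psi(s)=-s-M\log(1-s/M)$. Then $\psi\ge0$, and $\psi(s)\le s^2/M$ for $|s|\le M/2$. On the support of $\rho_\tau$,
\[
e^{-U}=e^{-u}M^{-M}(\tau-U)^M\,e^{\psi(U-u)} .
\]
By (L3) and the choice of $M$, we have $|U-u|\le C\sqrt M$ except with $\pi$-probability $\eps/10$. On that event $\psi(U-u)\le C_1$ for a constant $C_1$.

Draw $\theta\sim\rho_\tau$ and accept it with probability $\min\{1,e^{\psi(U(\theta)-u)-C_1}\}$, which is at least $e^{-C_1}$. The accepted point has density proportional to $\pi\cdot\min\{1,e^{C_1-\psi}\}\mathbf 1\{U<\tau\}$, so it is within $\eps/10$ of $\pi$. We have used $\Ot(1)$ calls to Theorem~\ref{thm:K}, and we run each with accuracy $\eta$.

The acceptance probability equals $e^{u-C_1}M^M\mathcal G(\tau)^{-1}\int e^{-U}$, up to a factor $1\pm\eps/10$. Estimating it from $O(\eps^{-2})$ draws, and estimating $\vol K_\tau$ by Theorem~\ref{thm:K}, gives $\int e^{-U}$. Taking medians of a constant number of repetitions gives the stated confidence. \qed

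\section{Discussion}\label{sec:disc}

Mou et al.\ used exact integration along straight lines to improve the dependence on dimension. We have shown that, for convex links, the same structure removes the condition number and brings the cost of sampling down to that of a classical interior-point method.

The result has two limitations. First, it counts operations on real numbers. The trajectory can pass very close to a wall of small weight, and we have not analyzed finite precision. Second, the bound is stated in terms of $n$ alone. When $n$ is much larger than $d$, earlier methods whose cost is linear in $n$ remain faster. Reweighting the barrier as in~\cite{LS} might lead to a bound of $\Ot(nd^{3/2})$.

It remains open whether sampling is possible in the matrix multiplication time achieved for optimization in~\cite{CLS,LSZ}. In our analysis the factor $\sqrt n$ comes from the number of phases when $p$ is of order $1$, and from the length of a round when $p$ is of order $1/n$. A faster algorithm of this kind would have to shorten both.

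\appendix

\section{Proof of Lemma~\ref{lem:inv}}\label{app:inv}

Let $\mu=\nu\otimes\mathcal N(0,I)$, and let $\Lambda(\theta,v)=\sum_kf_k\int(z_k)_+\varphi(\zeta)\,d\zeta$ be the total rate. Then
\begin{equation}\label{eq:skew}
\Lambda(\theta,v)-\Lambda(\theta,-v)=\nabla\Psi(\theta)\T v .
\end{equation}
Since $\Psi\to\infty$ at $\partial D$, the integrated rate diverges along any line that reaches the boundary. So a collision always occurs first.

Integration by parts along rays from $\theta_0$ gives $\E_\nu[\nabla\Psi\T(\theta-\theta_0)]=d$. By~\eqref{eq:virial}, it follows that $\E_\nu\sum_kf_k\le2d+2\vartheta N$. Hence $\E_\mu\Lambda<\infty$.

Consider a path on $[0,t]$ with finitely many collisions, at given times and with given factors. As a function of its initial state and its marks $\zeta_1,\dots,\zeta_j$, its probability density is
\[
\mu(\theta,v)\,\exp\Big(-\int_0^t\Lambda\Big)\prod_{i=1}^jf_{k_i}\,(z_{k_i})_+\,\varphi(\zeta_i).
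\]
At a collision, let $(v',\zeta')=(v,\zeta)-z_k(e_k,\sigma_k)$ be the reflected pair. Reverse the path in time, negate its velocities, and give each collision the mark $-\zeta'$. The result is again a path of the process, with the same values of $f_k$ and $z_k$ at every collision.

This transformation of the initial state and the marks is a composition of shears and reflections. So it preserves Lebesgue measure, and it also preserves $\|v\|^2+\sum_i\zeta_i^2$. By~\eqref{eq:skew}, the change in the integrated rate cancels the change in $\Psi$ between the two endpoints. The two paths therefore have the same density.

Summing over paths, the law of $Z_t$ on the event of no explosion is at most $\mu$. So the expected number of collisions before time $t$ and before explosion is at most $t\,\E_\mu\Lambda<\infty$. Explosion therefore has probability zero, and $Z_t$ has law $\mu$. \qed

\section{Proof of Lemma~\ref{lem:bar}}\label{app:bar}

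(a) Let $\|h\|_y\le1$. By (B1), the points $y\pm h$ and $y_0-(y-y_0)/L$ lie in $\overline{\mathcal C}$. By convexity, so do the points $y_0\pm h/(1+L)$. Then (B3) gives $\|h\|_{y_0}\le C(1+L)$.

For the next two parts, let $g$ be the restriction of $F$ to a line, with maximal domain $(a,b)$. By (B1), $g''(t)\ge(b-t)^{-2}$. Hence, for $a<s\le t<b$,
\begin{equation}\label{eq:line}
g'(t)\ge g'(s)+\frac1{b-t}-\frac1{b-s}.
\end{equation}

(b) Take $g(t)=F(y_0+t(y-y_0))$. By convexity, $\overline{\mathcal C}$ contains a ball of radius $(1-1/b)/2$ around $y$. So (B3) gives $\|\nabla^2F(y)\|^{1/2}\le C(1+1/(b-1))$. By (B2), $\|\nabla F(y_0)\|\le2\vartheta$. Inequality~\eqref{eq:line} with $s=0$ and $t=1$ now gives $1/(b-1)\le1+2\vartheta L+L\|\nabla F(y)\|$.

(c) By symmetry, assume that $b-t\le t-a$. By (B3), $\sqrt{g''(t)}\le C/(b-t)$. If $a$ is finite, apply~\eqref{eq:line} with $s=(a+b)/2$, where (B2) gives $g'(s)\ge-2\vartheta/(b-a)$. If $a=-\infty$, then (B2) gives $g'\ge0$, and we let $s\to-\infty$. In both cases
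\[
\sqrt{g''(t)}\le C\Big(|g'(t)|+\frac1{b-a}\Big).
\]
Integrating in $t$ proves the claim.

(d) Let $\Sigma$ be the covariance of $y$. By (L4), every affine function that is nonnegative on $\mathcal C$ has standard deviation at most its value at $\bar y$. Hence $\bar y+\Sigma^{1/2}h\in\overline{\mathcal C}$ whenever $\|h\|\le1$. By (B3), and because the dimension is at most two, $\E\|y-\bar y\|_{\bar y}^2\le C$. The tail bound follows from (L4). \qed

\end{document}
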